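# Flow Map Stationarity via Moment Identities

Claude

*Autonomous unpublished manuscript*

## Abstract

SGFlow learns the flow map of a probability flow ODE by replacing the unknown velocity in a transport loss with a stopgrad copy of the model's own estimate. Goldstein et al. (2026) show that this replacement preserves stationary points. Their proof uses a family of soft indicators, convergence and envelope estimates for that family, and a nested case analysis. We replace these steps with one exact identity. Stationarity in polynomial directions says that two measures on $[0,1]$ have the same moments. One of them has a density, so the other has no atom at zero, and that atom is the velocity error. The argument gives both implications at once, and needs neither a bounded model nor a differentiable velocity. We also make precise the condition on time sampling that both proofs use, and show by example that it cannot be omitted.

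## 1 Introduction

Flow-based generative models (Lipman et al., 2022; Albergo et al., 2023) produce samples by integrating an ODE, which takes many network evaluations. Flow map methods (Boffi et al., 2024, 2025; Geng et al., 2025) reduce this cost by learning the solution operator of the ODE. Their objectives often contain stopgrads. The resulting updates need not descend any loss, so the points where they vanish must be identified separately.

Goldstein et al. (2026) do this for their method, SGFlow. Their Theorem 1 says that its stopgrad objective has the same stationary points as an ideal loss that knows the true velocity. The difficulty is to show that every stationary point has the correct velocity. The loss at equal times is a regression onto the velocity, but its variation might be cancelled by the loss at unequal times, which involves derivatives of the perturbation.

We give a proof that

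- Uses only directions that are monomials in time, multiplied by a test function in space
- Rules out cancellation with an exact identity
- Treats the ideal loss and the stopgrad loss in the same computation
- Applies to unbounded models, such as the affine flow maps between Gaussians

The whole proof is Appendices A.2 and A.3. Table 1 compares it with the original, which is the only earlier proof we know of.

| | Goldstein et al. (2026) | This work |
|---|---|---|
| First variation | Expanded in a general direction | Two terms, in monomial directions |
| Isolating $t=u$ | Soft indicator, pointwise limits, derivative envelope, dominated convergence | Equality of moments |
| From lemma to theorem | Nested cases, second use of the soft indicator | Substitution |
| Model | $C^1$ and bounded, with bounded velocity error | $C^1$ |
| Velocity | $C^1$ | Continuous, or no continuity assumption if the schedule is $C^1$ |

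**Table 1: Comparison to the original proof.**

## 2 Background

Let $X_0,X_1$ be integrable random vectors in $\mathbb R^d$, one noise and one data. They need not be independent. For differentiable schedules $\alpha,\sigma$ on $[0,1]$, the interpolant and its velocity are
$$
X_t=\alpha_tX_0+\sigma_tX_1,\qquad \dot X_t=\dot\alpha_tX_0+\dot\sigma_tX_1,\qquad v(t,x)=\mathbb E[\dot X_t\mid X_t=x].
$$
We fix a jointly measurable version of $v$.

**Background on flow maps.** The flow map sends $x$ at time $t$ to the solution of $\dot x=v$ at time $u$. Let $\Delta=\{(t,u):0\le t\le u\le1\}$ and $\tilde{\mathcal F}=C^1(\Delta\times\mathbb R^d;\mathbb R^d)$. A model $\tilde f\in\tilde{\mathcal F}$ defines a candidate map and a velocity estimate,
$$
f(t,u,x)=x+(u-t)\tilde f(t,u,x),\qquad \hat v(t,x)=\tilde f(t,t,x).
$$
On the diagonal $t=u$, we have $\partial_tf=-\hat v$ and $\partial_xf=I$.

## 3 Method

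Draw $(t,u)$ from a distribution $q$ on $\Delta$, independently of $(X_0,X_1)$. For a fixed vector field $w$, define
$$
\mathcal L_w[\tilde f]=\mathbb E\big[\|A\|^2-\|B\|^2\big],\qquad
A=\partial_tf+(\partial_xf)\dot X_t,\qquad B=(\partial_xf)(\dot X_t-w). \tag{1}
$$
Here $f$ has arguments $(t,u,X_t)$ and $w$ has arguments $(t,X_t)$.

Both objectives of Goldstein et al. have this form. The ideal loss is $\mathcal L=\mathcal L_v$. The SGFlow loss $\mathcal L_{\rm sg}$ takes $w=\hat v$ and holds it fixed during differentiation.

We work under two conditions.

- **(R) Regularity.** $\mathbb E\|\dot X_t\|^2<\infty$, with $t$ drawn from $q$. Either $v$ is continuous, or $\dot\alpha$ and $\dot\sigma$ are.
- **(D) Positive probability on the diagonal.** $q(t=u,\ t\in U)>0$ for every open interval $U$ with $q(t\in U)>0$.

Condition (R) is weaker than the smoothness, boundedness and finiteness assumptions of the original proof, which are listed in its Lemma 1.

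Condition (D) is how we read the original hypothesis of "positive probability on $t=u$". It holds whenever one draws a pair of times and then sets $u=t$ with a fixed positive probability. The original proof relies on it too. Its Lemma 1 passes from a velocity mismatch at some time to $\mathbb E[\|\hat v-v\|^2\mid t=u]>0$, which requires the diagonal draws to come near that time. If the hypothesis is read as only $q(t=u)>0$, the statement is false (Section 4).

> **Theorem 1** (Goldstein et al., 2026). Assume (R) and (D). Then $\tilde f\in\tilde{\mathcal F}$ is stationary for $\mathcal L_{\rm sg}$ if and only if it is stationary for $\mathcal L$.

The proof is in Appendix A.

**Intuition.** Write $s=u-t$ and perturb $f$ by a multiple of $s^{n+1}$. The time derivative in (1) turns this into $-(n+1)s^n$, while the space derivative leaves the power unchanged. Stationarity therefore takes the form
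$$
\mathbb E[a\,s^n]=\mathbb E\Big[b\int_0^s r^n\,dr\Big],\qquad n=0,1,2,\dots,
$$
where $a$ and $b$ do not depend on $n$. The right side is the $n$th moment of a density. So the law of $s$, weighted by $a$, has no atom at $s=0$, where $a$ is the flow matching residual paired with a test function. The field $w$ enters only through $b$, of which we need only integrability. This is why one argument serves both losses.

**Uniqueness.** Goldstein et al. also describe the true flow map as the unique stationary point. Appendix B.1 derives this from Theorem 1 when that map exists and is regular.

## 4 When Does the Diagonal Suffice?

The stopgrad term uses $\hat v(t,\cdot)$ at every sampled $t$, but the regression trains it only at times drawn on the diagonal. The following examples satisfy (R) and $q(t=u)>0$, but not (D). In each, a stationary point of $\mathcal L$ is not stationary for $\mathcal L_{\rm sg}$. The calculations are in Appendix B.2.

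**Gaussian example.** Let $X_0,X_1$ be independent $\mathcal N(0,1)$ variables, and take
$$
\alpha_t=\cos\tfrac{\pi t}{2},\qquad \sigma_t=\sin\tfrac{\pi t}{2},\qquad q=\tfrac12\delta_{(0,1)}+\tfrac12\delta_{(1,1)},\qquad \tilde f=1-u.
$$
Here the model and the velocity are smooth and bounded.

**Full-support example.** Let $X_0=0$ and $X_1\sim\mathcal N(0,1)$, and take
$$
\alpha_t=1-t,\qquad \sigma_t=t,\qquad q=\tfrac12\delta_{(0,0)}+\tfrac12\mathrm{Unif}(\Delta),\qquad \tilde f=0.
$$
Here the support of $q$ is all of $\Delta$.

## 5 Related work

Theorem 1 and the formalism for stopgrads are due to Goldstein et al. (2026). So is the plan of first showing that the velocity matches at a stationary point. Our contribution is the argument for that step, carried out for both losses together.

Shen et al. (2026) characterize stationary points for objectives in which the model appears once outside the stopgrad, undifferentiated. This covers MeanFlow (Geng et al., 2025) and their modified versions of the losses of Boffi et al. (2025). They also rule out cancellation between such a loss and an added flow matching term. For these objectives the first variation contains no derivative of the perturbation. SGFlow differentiates through $\partial_tf$ and $\partial_xf$, so it lies outside their template. Shen et al. and Nath et al. (2026) also prove convergence of the functional dynamics for MeanFlow and Lagrangian objectives.

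*Classical tools.* Integrating the undifferentiated term of a first variation, to gain regularity for the other term, is the device of du Bois-Reymond (1879). A related fact is that measure solutions of a continuity equation have an absolutely continuous time marginal (see, e.g., Almi et al., 2025, Lemma 3.7). Uniqueness in the moment problem on $[0,1]$ and the method of characteristics used in Appendix B.1 are standard.

## 6 Discussion and Limitations

**Time sampling.** The first example in Section 4 lacks full support, and the second has a velocity that is singular at $t=0$. We do not know whether (D) can be weakened to $q(t=u)>0$ when full support and a $C^1$ velocity are both assumed. The original argument does not reach that case either.

**Function space.** As in the original, stationarity is taken over functions. The theorem does not address stationary points of a finite network or convergence of training.

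## A Proofs for Stationary Points

### A.1 Definitions

The first variation of $\mathcal L_w$ in direction $h$ is
$$
\delta\mathcal L_w[\tilde f;h]=\frac{d}{d\epsilon}\mathcal L_w[\tilde f+\epsilon h]\Big|_{\epsilon=0}.
$$
We call $\tilde f$ *stationary* for $\mathcal L_w$ if $\mathcal L_w[\tilde f]$ is finite and this derivative vanishes for every $h\in\tilde{\mathcal F}$ for which it exists. The proof of Theorem 1 is unchanged for any smaller class of directions that contains those in (2) below.

A stopgrad freezes $\hat v$ at the unperturbed model. Thus $\tilde f$ is stationary for $\mathcal L_{\rm sg}$ exactly when it is stationary for $\mathcal L_{\hat v}$.

We use the following textbook fact: *two finite signed Borel measures on $[0,1]$ with the same moments of every order $n\ge0$ are equal.* Indeed, by the Weierstrass approximation theorem they agree on continuous functions, and these determine the measure (Rudin, 1987, Theorem 6.19).

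### A.2 Lemma: stationarity of either loss identifies the velocity

**Lemma 1.** *Assume (R) and (D), and let $w$ be $v$ or $\hat v$. If $\tilde f$ is stationary for $\mathcal L_w$, then $\hat v(t,X_t)=v(t,X_t)$ almost surely.*

*Proof.* Write $s=u-t$. For $\varphi\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ and integers $j,n\ge0$, take
$$
h(t,u,x)=s^n u^j\varphi(x). \tag{2}
$$
Adding $\epsilon h$ to $\tilde f$ adds $-\epsilon(n+1)s^nu^j\varphi$ to $\partial_tf$ and adds $\epsilon s^{n+1}u^j\partial_x\varphi$ to $\partial_xf$.

The integrand of (1) changes only when $X_t\in\operatorname{supp}\varphi$. On that event $\partial_tf$, $\partial_xf$ and $\hat v$ are bounded. Also, $\dot X_t$ and $v(t,X_t)$ are square integrable, by (R) and Jensen's inequality. The change is therefore a quadratic in $\epsilon$ with integrable coefficients, and its linear term gives
$$
0=\tfrac12\,\delta\mathcal L_w[\tilde f;h]=(n+1)\,\mathbb E[a\,s^n]-\mathbb E[b\,s^{n+1}],
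$$
where
$$
a=-u^jA\cdot\varphi,\qquad b=u^j\big[B\cdot(\partial_x\varphi)(\dot X_t-w)-A\cdot(\partial_x\varphi)\dot X_t\big]
$$
are integrable and do not depend on $n$. Divide by $n+1$ and apply Fubini's theorem:
$$
\mathbb E[a\,s^n]=\int_0^1r^n\;\mathbb E\big[b\,\mathbf 1_{\{s>r\}}\big]\,dr\qquad\text{for all }n\ge0. \tag{3}
$$
So the signed measures $S\mapsto\mathbb E[a\mathbf 1_{\{s\in S\}}]$ and $\mathbb E[b\mathbf 1_{\{s>r\}}]\,dr$ have the same moments, and are equal. The second gives no mass to $\{0\}$. Hence $\mathbb E[a\mathbf 1_{\{s=0\}}]=0$.

When $s=0$, we have $u=t$ and $A=\dot X_t-\hat v$. With $\nu(S)=q(t=u,\ t\in S)$, the last equality therefore reads $\int t^jm(t)\,\nu(dt)=0$, where for fixed $t$
$$
m(t)=\mathbb E\big[(\hat v-\dot X_t)\cdot\varphi(X_t)\big]=\mathbb E\big[(\hat v-v)\cdot\varphi(X_t)\big].
$$
The function $m$ is continuous by (R): use the first expression if $\dot\alpha,\dot\sigma$ are continuous, and the second if $v$ is. Since $j$ was arbitrary, all moments of $m\,d\nu$ vanish, so $m=0$ on $\operatorname{supp}\nu$. Since $\varphi$ was arbitrary, $\hat v(t,X_t)=v(t,X_t)$ almost surely for each $t\in\operatorname{supp}\nu$. By (D), the sampled time $t$ lies in $\operatorname{supp}\nu$ almost surely. $\square$

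### A.3 Theorem 1

*Proof.* Suppose $\tilde f$ is stationary for one of $\mathcal L_v$ and $\mathcal L_{\hat v}$. By Lemma 1, $\hat v(t,X_t)=v(t,X_t)$ almost surely. By (1), $\mathcal L_v$ and $\mathcal L_{\hat v}$ are then the same functional, so $\tilde f$ is stationary for the other. $\square$

## B Other derivations and results

Nothing in this appendix is needed for Theorem 1.

Put $R=\partial_tf+(\partial_xf)v$ and $\xi=\dot X_t-v$. The integrand of $\mathcal L$ equals $\|R\|^2+2R\cdot(\partial_xf)\xi$, and $\mathbb E[\xi\mid t,u,X_t]=0$. Thus, whenever $\mathcal L[\tilde f]$ is finite,
$$
\mathcal L[\tilde f]=\mathbb E\|R\|^2. \tag{4}
$$
In particular, a model with $R=0$ almost surely minimizes $\mathcal L$ and is stationary for it.

### B.1 The true flow map is the only stationary point

**Corollary 1.** *In addition to (R) and (D), assume:*

1. *$v$ is continuous, $q$ has support $\Delta$, and $X_t$ has support $\mathbb R^d$ for $0<t<1$.*
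2. *The ODE $\dot x=v$ has unique solutions up to time $1$, and its flow map is $F=x+(u-t)\tilde F$ with $\tilde F\in\tilde{\mathcal F}$ and $\mathbb E\|(\partial_xF)\xi\|^2<\infty$.*

*Then $\tilde F$ is the unique stationary point of $\mathcal L_{\rm sg}$.*

*Proof.* By Theorem 1, it suffices to consider $\mathcal L$. Differentiating $F(r,u,F(t,r,x))=F(t,u,x)$ at $r=t$ gives $\partial_tF+(\partial_xF)v=0$ for $t<u$, and by continuity for $t=u$. So $\tilde F$ is stationary.

Now let $\tilde f$ be stationary, with residual $R$. At $\tilde f+\epsilon(\tilde F-\tilde f)$, the integrand of $\mathcal L$ is $(1-\epsilon)^2$ times its value at $\tilde f$, plus $2\epsilon(1-\epsilon)R\cdot(\partial_xF)\xi$. The added term is integrable by (4) and Cauchy–Schwarz, and has mean zero. Hence
$$
0=\delta\mathcal L[\tilde f;\tilde F-\tilde f]=-2\,\mathbb E\|R\|^2.
$$
By continuity and full support, $R$ vanishes everywhere. Then $r\mapsto f(r,u,F(t,r,x))$ has zero derivative on $[t,u]$. Comparing its endpoint values gives $f=F$, so $\tilde f=\tilde F$ by continuity. $\square$

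### B.2 Counterexamples without (D)

**Gaussian example.** Here $X_t\sim\mathcal N(0,1)$, and $\dot X_t$ is centered and independent of $X_t$, so $v=0$. Both atoms of $q$ have $u=1$, where $f(t,1,x)=x$ and $R=0$. Thus $\tilde f=1-u$ is stationary for $\mathcal L$.

On the other hand, $\hat v=1-t$. In direction $h=x$, the perturbed map at $u=1$ is $x+\epsilon(1-t)x$. Substituting in (1),
$$
\mathcal L_{\hat v}[\tilde f+\epsilon h]=\epsilon^2-\mathbb E\big[(1+\epsilon(1-t))^2(1-t)^2\big]=\epsilon^2-\tfrac12(1+\epsilon)^2 .
$$
So $\delta\mathcal L_{\rm sg}[\tilde f;h]=-1\ne0$.

**Full-support example.** Here $X_t=tX_1$ and $\dot X_t=X_1$. So $v(t,X_t)=X_1$ for $t>0$, and $v(0,0)=0$. At the perturbed model $\epsilon h$,
$$
A=X_1+\epsilon G,\qquad G=\frac{d}{dt}\big[(u-t)\,h(t,u,tX_1)\big].
$$

First take $w=v$. The atom of $q$ contributes $\frac12\epsilon^2h(0,0,0)^2$ to the loss, which has zero derivative at $\epsilon=0$. On the uniform part $B=0$. If the variation exists, then $G$ is square integrable and the variation equals $\mathbb E_{\rm Unif}[X_1G]$. This is zero by Fubini's theorem, because $\int_0^uG\,dt=-u\,h(0,u,0)$ does not depend on $X_1$. Thus $\tilde f=0$ is stationary for $\mathcal L$.

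Now take $w=\hat v=0$ and $h=x$. The only change is that $B=(1+\epsilon(u-t))X_1$ on the uniform part. Therefore
$$
\delta\mathcal L_{\rm sg}[0;h]=-\mathbb E_{\rm Unif}[u-t]=-\tfrac13\ne0.
$$
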